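# Exact undersampling levels for isotropic and anisotropic total variation: a cross-over study

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does isotropic or anisotropic total variation (TV) recover a given image from fewer measurements? Guarantees that hold up to constant factors cannot tell. We answer the question for Gaussian measurements and strong undersampling. Consider any $n$-pixel image of gradient sparsity at most $k$, where $\sqrt n\lesssim k\ll n$, and any norm on the discrete gradient. We show that the phase transition lies at $(\sigma^2+o(k))\,(a\log(n/k)/2T)^{3/2}$ measurements. Here $\sigma$ is the least norm of a TV subgradient at the image, $a$ is universal, and $T$ is the time in which affine curve shortening shrinks the dual unit ball to a point. Solving this flow for the square makes the comparison explicit. On the truncated-uniform images of Jørgensen, Kruschel and Lorenz, anisotropic TV needs $1.0047\ldots$ times as many measurements as isotropic TV. On other classes either method can win by a wide margin. The best norm for truncated-uniform images is hexagonal, and it saves more than 19%.

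## 1 Introduction

Total variation minimization recovers images with sparse gradients from underdetermined linear measurements. It comes in an anisotropic version (ATV) and an isotropic version (ITV), and every user must choose between them. Compressed sensing theory gives little guidance. For $n$ pixels and gradient sparsity $k$, a number of random measurements equal to $k$ times a power of $\log n$ suffices [3, 4], but such bounds do not distinguish seminorms that differ by a factor of at most $\sqrt2$. For Gaussian matrices the phase transition occurs at the statistical dimension of the descent cone [5]. This quantity has been analyzed for one-dimensional TV [6], and signal-dependent upper bounds exist for general analysis operators [7]. We know of no evaluation with a sharp constant for images.

Jørgensen, Kruschel and Lorenz [1] computed phase diagrams for both methods in fan-beam computed tomography (CT), using new classes of test images. They found the transition to be largely independent of the class. Since each method had its own images and sparsity measure, the diagrams did not show which one is better, and a cross-over study was left aside. Later experiments found similar ITV diagrams for CT and for Gaussian matrices [2].

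The present work asks for the exact ratio of the sampling levels of the two methods *on the same image*, and whether another norm beats both. We treat Gaussian matrices. For every norm $\varphi$ on the gradient and every gradient-sparse image $x$, Theorem 4.1 locates the transition at
$$
\big(\sigma_\varphi(x)^2+o(k)\big)\left(\frac{a\log(n/k)}{2\,T(\varphi)}\right)^{3/2}.
$$
The image enters only through $\sigma_\varphi(x)$, the value of a convex program similar to the uniqueness tests of [1]. The number $T(\varphi)$ is an extinction time, which we compute for both methods. It follows that ATV is better when $\sigma_{\rm ATV}^2/\sigma_{\rm ITV}^2$ is below an explicit constant $1.3661\ldots$, and worse when it is above, provided the main term dominates. We evaluate this criterion on the **truncated-uniform** class of [1] and find the optimal norm for that class.

One ingredient is the largest correlation between white noise and an image of unit TV. Its order $(\log n)^{3/4}$ goes back to Leighton and Shor [8] and Talagrand [9]; see Ding and Wirth [10]. Otto, Palmieri and Wagner [11] obtained a sharp constant for a linearized model, and Cheng, Otto and Palmieri [12] studied precise asymptotics for the Euclidean perimeter. We need general norms and finite differences, so we include a full proof. It uses polygonal coarsening as in [8], iterated refinement as in [10], and a variant of the linearized problem of [11]. Affine curve shortening arises for a similar reason, affine invariance, in convex hull peeling [13].

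Section 2 describes the model and the regularizers. Section 3 determines the correlation with noise. Section 4 derives the sampling level and the comparison criterion, and Section 5 applies them to test images. Section 6 discusses the scope of the results.

## 2 Sparse image reconstruction by total variation

### 2.1 Imaging model

Let $\Omega\subset\mathbb Z^2$ be an $N$-by-$N$ array or, as in [1], its inscribed disk, and let $n=|\Omega|$. Let $\mathbf A\in\mathbb R^{m\times n}$ have independent standard normal entries. Given a convex regularizer $R$, an image $x$ is *recovered* if it is the unique solution of
$$
\min_y R(y)\quad\text{subject to}\quad \mathbf Ay=\mathbf Ax .
$$
Throughout, $(g_i)_{i\in\mathbb Z^2}$ are independent standard normal variables. If $x$ does not minimize $R$, its closed descent cone is $\{u:R'(x;u)\le0\}$, where $R'$ is the directional derivative. The statistical dimension of this cone is
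$$
\delta(x)=\mathbb E\,\big(\max\{\langle g,u\rangle: R'(x;u)\le 0,\ \|u\|_2\le1\}\big)^2. \tag{1}
$$

**Theorem 2.1** ([5, Theorem II]). *Let $0<\eta<1$. Recovery has probability at least $1-\eta$ if $m\ge\delta(x)+\sqrt{8n\log(4/\eta)}$, and at most $\eta$ if $m\le\delta(x)-\sqrt{8n\log(4/\eta)}$.*

We therefore call $\delta(x)$ the *sampling level* of $x$.

### 2.2 Sparse regularization

For $u:\mathbb Z^2\to\mathbb R$, put $(\nabla u)_i=(u_{i+(1,0)}-u_i,\ u_{i+(0,1)}-u_i)$. For $x\in\mathbb R^\Omega$, define $(\mathcal D^Tx)_i$ in the same way, with differences across the boundary set to zero (Neumann conditions). For a norm $\varphi$ on $\mathbb R^2$, let
$$
R_\varphi(x)=\sum_{i\in\Omega}\varphi\big((\mathcal D^Tx)_i\big),\qquad V_\varphi(u)=\sum_{i\in\mathbb Z^2}\varphi\big((\nabla u)_i\big).
$$
These agree on images that vanish near the boundary. ATV and ITV correspond to the $\ell^1$- and $\ell^2$-norms, and we mark their quantities by subscripts 1 and 2.

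Let $W$ be the unit ball of the dual norm. Call $v=(v_i)_{i\in\Omega}$ *admissible* for $x$ if
$$
v_i\in W\quad\text{and}\quad\langle v_i,(\mathcal D^Tx)_i\rangle=\varphi\big((\mathcal D^Tx)_i\big)\quad\text{for all }i .
$$
The subgradients of $R_\varphi$ at $x$ are the vectors $\mathcal Dv$ with $v$ admissible. We set
$$
\sigma_\varphi(x)=\min\{\|\mathcal Dv\|_2: v\text{ admissible for }x\}. \tag{2}
$$
The uniqueness tests of [1] search among admissible fields for one with $\mathcal Dv$ in the range of $\mathbf A^T$. Problem (2) does not involve $\mathbf A$. If at most $k$ pixels have nonzero gradient, taking $v_i=0$ at all others gives $\sigma_\varphi(x)\le C\sqrt k$. Constants $c,C>0$ may depend on $\varphi$.

### 2.3 The extinction time of a norm

Regard $\varphi$ as a function of the angle on the unit circle. Call it *smooth* if it is $C^\infty$ and $\varphi+\varphi''>0$. Affine curve shortening moves $\partial W$ inward with speed equal to the cube root of its curvature. In terms of support functions,
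$$
\partial_s\varphi_s=-(\varphi_s+\varphi_s'')^{-1/3},\qquad\varphi_0=\varphi . \tag{3}
$$
For smooth $\varphi$, there is a unique solution. It consists of smooth norms on a finite interval $[0,T(\varphi))$ and tends to zero as $s\to T(\varphi)$. The flow obeys the comparison principle and commutes with linear maps of determinant one [14, 15].

Thus $T$ is monotone in $\varphi$, and $T(t\varphi)=t^{4/3}T(\varphi)$. Every norm lies between a smooth norm and an arbitrarily close multiple of it. Hence $T$ extends continuously to all norms, with the same properties. A circle satisfies $r'=-r^{-1/3}$, so $T_2=3/4$.

## 3 Correlation of noise with images of bounded variation

For an $L$-by-$L$ box $Q$, let
$$
\Lambda(Q)=\max\{\langle g,u\rangle:\operatorname{supp}u\subset Q,\ V_\varphi(u)\le1\},\qquad\lambda(L)=\mathbb E\Lambda(Q).
$$
The discrete Sobolev inequality $\|u\|_2\le CV_\varphi(u)$ and Gaussian concentration give
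$$
\mathbb P(|\Lambda(Q)-\lambda(L)|>t)\le2e^{-ct^2}. \tag{4}
$$
For ATV, the coarea formula identifies $\Lambda(Q)$ with the maximum of $|\sum_{i\in E}g_i|/|\partial E|$ over connected sets $E\subset Q$. Its expectation has order $(\log L)^{3/4}$ by [10, Theorem 1.6, Proposition 2.2 and (11)]. By equivalence of norms, for every $\varphi$,
$$
c(\log L)^{3/4}\le\lambda(L)\le C(\log L)^{3/4}. \tag{5}
$$

**Proposition 3.1.** *There is a universal $a\in(0,\infty)$ such that $\lambda(L)\sim(a\log L/T(\varphi))^{3/4}$ for every norm $\varphi$.*

The proof occupies this section. By monotonicity and homogeneity, we may assume that $\varphi$ is smooth. We write $T=T(\varphi)$.

### 3.1 Polygons and white noise

Identify pixels with unit squares, and let $\xi$ be white noise on $\mathbb R^2$ whose pixel integrals are the $g_i$. Let $\Pi$ be the orthogonal projection onto functions that are constant on pixels. Let $K_r$ be convolution with a fixed smooth probability density, rescaled to have support in the disk of radius $r$.

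For a closed polygon $\gamma$, let $|\gamma|$ be its length, $w_\gamma$ its winding number, and $[\gamma]$ the set where $w_\gamma$ is odd. For an arc $\alpha$, we define $[\alpha]$ by closing it with its chord. Moving one vertex changes $[\gamma]$ only within two triangles. So, for polygons with $q$ vertices in a fixed ball,
$$
|[\gamma]\triangle[\gamma']|\le Cqd\quad\text{if corresponding vertices are within distance }d. \tag{6}
$$

Consider a family of functions $f$, each obtained by applying one fixed $L^2$-contraction to a difference $1_{[\gamma]}-1_{[\gamma']}$ of such polygons. Suppose $\|f\|_2\le\tau$, and let $Z=\sup|\xi(f)|$. By (6), the covering numbers at radius $t<1$ are at most $(Cq/t)^{Cq}$. Dudley's bound and Gaussian concentration [16, 17] yield
$$
\mathbb EZ\le C\tau\sqrt{q\log(2+q/\tau)},\qquad\log\mathbb Ee^{tZ}\le t\,\mathbb EZ+t^2\tau^2/2 . \tag{7}
$$

Let $\mathcal H_M$ be the set of continuous functions on $[0,1]$ that vanish at both ends and have at most $M$ affine pieces. For $h\in\mathcal H_M$, let $w_h$ be the signed indicator of the region between the axis and the graph. Define
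$$
z_M=\mathbb E\sup\Big\{\xi(w_h):h\in\mathcal H_M,\ \int h'^2\le1\Big\},\qquad a_M=\max_{b>0}\Big(b^{1/4}z_M-\frac b2\Big),
$$
and put $a=\limsup_{M\to\infty} a_M/\log M$. By vertical scaling, the constraint $\int h'^2\le b$ gives the expected supremum $b^{1/4}z_M$.

Let $e^\perp$ be the clockwise rotation of $e$ by a right angle. The norms $\psi_s(e)=\varphi_s(e^\perp)$ also solve (3). Write $\operatorname{len}_s$ for length measured in $\psi_s$, and $\rho_s(e)$ for $\psi_s+\psi_s''$ in the direction of $e$. Fix $s_*<T$. Uniformly for times in $[0,s_*]$, Taylor expansion gives
$$
\begin{aligned}
\operatorname{len}_s\{te+h(t)e^\perp:0\le t\le 1\}&=\psi_s(e)+\big(1+O(\|h'\|_\infty)\big)\frac{|e|\rho_s(e)}2\int h'^2,\\
\psi_{s+\Delta}(e)&=\psi_s(e)-\big(1+O(\Delta)\big)\,\Delta|e|\rho_s(e)^{-1/3}.
\end{aligned} \tag{8}
$$
In both bounds below, $\varepsilon$ is a small weight on the noise and $\beta=\varepsilon^{4/3}$.

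### 3.2 Lower bound

**Lemma 3.2.** *We have $\liminf_{L\to\infty} T\lambda(L)^{4/3}/\log L\ge a$. In particular, $a<\infty$ by (5).*

*Proof.* Fix a small $\eta>0$. Choose $s_*$ with $\psi_{s_*}\le\frac\eta2|\cdot|$, and then fix a large $M$. Put $d=1/\lceil M^{1+\eta}\rceil$ and $M'=\lceil M^{1+2\eta}\rceil$.

Let $P$ be the orthogonal projection onto functions that are supported in $[0,1]\times[-1,1]$ and constant on grid squares of side $d$. If $\int h'^2\le1$, then $\|(1-P)w_h\|_2^2\le Cd$. By (7), inserting $P$ into the definition of $z_M$ changes it by at most $C\sqrt{dM\log M}$, which tends to zero. Since $z_M\ge z_2>0$, there is a finite set $\mathcal F\subset\{h\in\mathcal H_M:\int h'^2\le1\}$ with
$$
z:=\mathbb E\max_{h\in\mathcal F}\xi(Pw_h)\ge(1-\eta)z_M .
$$
Let $b$ maximize $b^{1/4}z-b/2$. Then $b^{1/4}z=2b$, and the maximum is $3b/2\ge(1-\eta)^{4/3}a_M$. Set $\Delta=3b\beta/2$, and choose $\varepsilon$ so that
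$$
(3M')^{s_*/\Delta}=L^{1-\eta}. \tag{9}
$$
Put $J=\lfloor s_*/\Delta\rfloor$ and $s_j=(J-j)\Delta$.

*Construction.* Let $\gamma_0$ be a segment of length $c_0L$ at the center of $Q$, traversed in both directions. Each edge $e$ will carry a noise $\xi_e$, equal to $\xi$ for these first two edges.

Given an edge $e$ of $\gamma_j$ that starts at $p$, put $\rho=\rho_{s_{j+1}}(e)$ and
$$
t_e=b^{1/2}(\varepsilon/\rho)^{2/3},\qquad\Phi_e(y_1,y_2)=p+y_1e+y_2t_ee^\perp,\qquad A_e=t_e|e|^2 .
$$
Let $P_e$ be the projection $P$ transported by $\Phi_e$. Among the functions $w_h\circ\Phi_e^{-1}$ with $h\in\mathcal F$, let $f_e$ maximize $\xi_e(P_ef_e)$. Replace $e$ by the image of the corresponding graph, subdivided into $3M'$ edges of length at most $|e|/M'$. Give these children the noise
$$
f\mapsto\xi_e((1-P_e)f)+\zeta_e(P_ef),
$$
where $\zeta_e$ is a new independent white noise. Doing this for every edge defines $\gamma_{j+1}$.

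Let $\gamma=\gamma_J$. Then $w_\gamma=\sum_ef_e$, summed over all replaced edges. Each step multiplies the length by a factor between $1$ and $1+C\Delta$. Hence $|\gamma|\asymp L$, and for small $c_0$ the polygon stays at distance at least $L/4$ from $\partial Q$.

*Expected gain.* Condition on the projected noises used by the strict ancestors of $e$. By induction, this determines $e$ and leaves $\xi_e$ a white noise. Its components in the range and kernel of $P_e$ are independent. The conditional mean of $\varepsilon\xi_e(f_e)$ is therefore
$$
\varepsilon\sqrt{A_e}\,z=2b\beta\rho^{-1/3}|e| .
$$
By (8), the replacement adds at most $(1+o(1))\frac b2\beta\rho^{-1/3}|e|$ to $\operatorname{len}_{s_{j+1}}$. The mean gain minus the added length is thus at least
$$
\psi_{s_{j+1}}(e)-\psi_{s_j}(e)-o(\Delta)|e| . \tag{10}
$$

It remains to replace $\xi_e$ by $\xi$. Their difference is the sum of $(\xi_{e'}-\zeta_{e'})P_{e'}$ over the strict ancestors $e'$. Each term is integration against a step function. Conditionally on the ancestors of $e'$, its expected supremum norm is at most $Cd^{-1}\sqrt{(\log M)/A_{e'}}$. The $i$th generation below $e'$ has total length at most $2^i|e'|$ and edges no longer than $|e'|/M'^{\,i}$. Therefore
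$$
\sum_{e\text{ below }e'}\|f_e\|_1\le\sum_{e\text{ below }e'}A_e\le CA_{e'}/M' ,
$$
with $C$ independent of $M$. For large $M$, the expected error due to $e'$ is at most
$$
C\varepsilon\sqrt{A_{e'}}\,M^{-\eta}\sqrt{\log M}\le\eta\Delta|e'| .
$$
Summing (10) over all edges telescopes and gives
$$
\varepsilon\,\mathbb E\xi(w_\gamma)\ge\mathbb E\operatorname{len}_0\gamma-\operatorname{len}_{s_0}\gamma_0-(\eta+o(1))T\,\mathbb E|\gamma|\ge(1-C\eta)\,\mathbb E\operatorname{len}_0\gamma , \tag{11}
$$
where the last constant depends only on $\varphi$.

*Passage to pixels.* Let $r=L^{\eta/2}$ and $u=\Pi K_rw_\gamma$. The discrete gradients of $u$ differ from the pixel averages of the continuous gradient of $K_rw_\gamma$ by at most $C|\gamma|/r$ in total. Jensen's inequality gives $V_\varphi(u)\le(1+C/r)\operatorname{len}_0\gamma$.

Each $f_e$ is bounded by 1 and has variation at most $C|e|$, so $\|(1-\Pi K_r)f_e\|_2^2\le Cr|e|$. Over all outcomes, there are at most $C(3M'|\mathcal F|)^J\le L^C$ possible pairs $(e,f_e)$. In each outcome at most $2L^{1-\eta}$ edges are replaced, and their total length is at most $CL\log L$. The Gaussian maximal inequality and Cauchy–Schwarz give
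$$
\mathbb E|\xi(w_\gamma)-\langle g,u\rangle|\le C\sqrt{r\log L}\,\sqrt{L^{2-\eta}\log L}=o(L).
$$
By (4), $\mathbb E\langle g,u\rangle\le\lambda(L)\,\mathbb EV_\varphi(u)+CL$. Hence (11) yields $\varepsilon\lambda(L)\ge1-C\eta-o(1)$. Together with (9), this shows that for all large $M$,
$$
\liminf_{L\to\infty}\frac{T\lambda(L)^{4/3}}{\log L}\ge(1-C\eta)\frac{a_M}{\log M}.
$$
Take the upper limit in $M$ and let $\eta\to0$. $\square$

### 3.3 Upper bound

Fix $\eta>0$ and $s_*<T$, and now set
$$
M=\lfloor(\log L)^{1/100}\rfloor,\qquad\beta=\frac{s_*}{(a+\eta)\log L}\asymp M^{-100},\qquad\Delta=(a+\eta)\beta\log M .
$$
The next lemma shows that running the flow for time $\Delta$ pays for replacing an arc with $M$ edges by its chord.

**Lemma 3.3.** *For $0\le s\le s_*-\Delta$, let*
$$
Y=\sup_\alpha\big\{\varepsilon\xi([\alpha])-\operatorname{len}_s\alpha+\psi_{s+\Delta}(e)\big\},
$$
*where $\alpha$ ranges over polygonal arcs starting in $[0,1]^2$ with at most $M$ edges and length at most 1, and $e$ is the chord of $\alpha$. Then $\log\mathbb Ee^{Y/\beta}=o(\log M)$, uniformly in $s$.*

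*Proof.* Consider the excess $E=\operatorname{len}_s\alpha-\psi_s(e)$. Since $\psi_s-c|\cdot|$ is convex for small $c$, we have $E\ge c(|\alpha|-|e|)$. So $\alpha$ and $[\alpha]$ lie in an ellipse of length $|\alpha|$ and width at most $C\sqrt E$.

Note that $\varepsilon\beta^{1/4}=\beta$. For a family in (7) with $q\le CM$ and $\tau^2=v\beta^{1/2}$, where $v\ge M^{-2}$, we therefore have
$$
\log\mathbb E\exp(2\varepsilon Z/\beta)\le C\big(\sqrt{vM\log M}+v\big). \tag{12}
$$
We bound the contributions of three kinds of arcs to $\mathbb Ee^{Y/\beta}$.

First, suppose $b\beta\le E\le2b\beta$ with $b=2^iM$ and $i\ge0$. Use (12) with $v=C\sqrt b$, together with $\psi_{s+\Delta}\le\psi_s$. The contribution is at most $e^{-b/2}$, and the sum over $i$ is bounded.

Second, put $\theta=M^{-3}$ and suppose $E\le M\beta$ and $|e|\le\theta$. Then (12) applies with $v=M^{-2}$, and the contribution is bounded.

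Third, suppose $E\le M\beta$ and $|e|>\theta$. Repeating vertices if necessary, let $\alpha$ have exactly $M$ edges. Move its $i$th vertex a fraction $\theta$ of the way toward the point at parameter $i/M$ on the chord. By convexity, this does not increase $\operatorname{len}_s$. Applying (6) after stretching the transverse direction shows that $[\alpha]$ changes by area at most $CM\theta\sqrt{M\beta}$.

Every new edge advances along the chord by at least $\theta^2/M-CM\beta\ge M^{-7}/2$. The new arc is therefore the graph over $e$ of some $h\in\mathcal H_M$ with $\|h'\|_\infty\le CM^{-42}$. Keeping $h$ fixed, round both endpoints to $\beta\mathbb Z^2$. Call the resulting arc $\tilde\alpha$ and its chord $\tilde e$. Altogether,
$$
|[\alpha]\triangle[\tilde\alpha]|\le CM^{-3/2}\beta^{1/2}.
$$
For the supremum of the resulting noise errors, the right side of (12) is $o(1)$.

By (8), with $\rho=\rho_s(\tilde e)$ and a deterministic factor $c_M\to1$,
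$$
\operatorname{len}_s\alpha-\psi_{s+\Delta}(e)\ge c_M|\tilde e|\Big(\frac\rho2\int h'^2+\Delta\rho^{-1/3}\Big).
$$
Fix $\tilde e$, rescale $h$ by $(\varepsilon/(c_M\rho))^{2/3}$, and reverse the sign of the noise on one side of $\tilde e$. The supremum over $h$ of $\varepsilon\xi([\tilde\alpha])$ minus the right side above is then at most
$$
C\beta\big(X_{\tilde e}-(a+\eta/2)\log M\big)_+ , \tag{13}
$$
where $X_{\tilde e}$ has the law of $X=\sup_{h\in\mathcal H_M}\{\xi(w_h)-\frac12\int h'^2\}$.

Split this supremum according to the integer $b$ with $b-1\le\int h'^2<b$. For fixed $\mu>0$ and $\eta'\in(0,1)$, concentration gives
$$
\mathbb Ee^{\mu X}\le\sum_{b\ge1}\exp\Big(\mu b^{1/4}z_M-\mu\frac{b-1}2+\frac{\mu^2\sqrt b}2\Big)\le C_{\mu,\eta'}\exp\big(\mu(1-\eta')^{-1/3}a_M\big).
$$
Taking $\eta'$ small shows that the positive part in (13) has bounded exponential moments of every fixed order.

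There are at most $M^{401}$ rounded chords. Let $U$ be the maximum of (13) over them, divided by $\beta$. For every fixed $p\ge1$, we get $\mathbb Ee^{2U}\le(C_pM^{401})^{1/p}$. Thus $\log\mathbb Ee^{2U}=o(\log M)$. Cauchy–Schwarz combines this with the noise error and completes the proof. $\square$

**Lemma 3.4.** *We have $\limsup_{L\to\infty}T\lambda(L)^{4/3}/\log L\le a$.*

*Proof.* Write $g(E)=\xi(\Pi1_E)$, and let $Q'$ be the box of side $3L$ concentric with $Q$. Fix $q\le L^2$ and a pixel. Consider closed polygons $\gamma\subset Q'$ that start in this pixel and have $q$ edges of length at most 1.

Let $J$ be maximal with $M^J\le\min(q,L)$. Then $J\Delta\le s_*$. For $j\le J$, let $\gamma_j$ be the closed polygon through every $M^j$th vertex. It has $q_j=\lceil q/M^j\rceil\le2q/M^j$ edges. For $j<J$, it splits into $q_{j+1}$ arcs $\alpha_{j,i}$ whose chords are the edges of $\gamma_{j+1}$.

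Up to a null set, $[\gamma]$ is the symmetric difference of $[\gamma_J]$ and all the $[\alpha_{j,i}]$. For two polygons it follows that
$$
\mathbb E\big(g([\gamma])-g([\gamma'])\big)^2\le|[\gamma_J]\triangle[\gamma_J']|+\sum_{j,i}|[\alpha_{j,i}]\triangle[\alpha'_{j,i}]| .
$$
The Sudakov–Fernique inequality [16, Theorem 2.2.3] states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. We may therefore give each arc its own independent white noise $\xi_{j,i}$. Telescoping the lengths gives
$$
\begin{aligned}
\mathbb E\sup_\gamma\{\varepsilon g([\gamma])-\operatorname{len}_0\gamma\}\le{}&\varepsilon\,\mathbb E\sup_\gamma\xi([\gamma_J])\\
&+\sum_{j<J}\mathbb E\sup_\gamma\Big\{\sum_i\varepsilon\xi_{j,i}([\alpha_{j,i}])-\operatorname{len}_{j\Delta}\gamma_j+\operatorname{len}_{(j+1)\Delta}\gamma_{j+1}\Big\}.
\end{aligned}
$$
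The polygon $\gamma_J$ lies in a fixed ball of radius $CM^{J+1}$. By (7) and scaling, the first term is at most $C\varepsilon M^{J+1}q_J\le C\varepsilon Mq=o(q)$.

At level $j$, record the grid square of side $M^{j+1}$ in which each arc starts. There are at most $9^{q_{j+1}}$ possible sequences. For each sequence, the expression in braces is bounded by a sum of independent variables with the law of $M^{j+1}Y$. By Lemma 3.3, its expected maximum is at most
$$
M^{j+1}\beta q_{j+1}\big(\log9+o(\log M)\big)=q\beta\,o(\log M).
$$
Since $J\beta\log M\le C$, the sum over $j$ is $o(q)$.

The variable $g([\gamma])$ has variance at most $q^2$, and $\varepsilon\sqrt{\log L}\to0$. Apply concentration and a union bound over $q$, the starting pixel and the sign of $g$. With probability tending to one, all these polygons satisfy
$$
\varepsilon|g([\gamma])|\le\operatorname{len}_0\gamma+o(q),
$$
and also $\varepsilon\max_{Q'}|g_i|=o(1)$.

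On this event, every smooth Jordan curve $\Gamma\subset Q'$ with interior $E$ satisfies
$$
\varepsilon|g(E)|\le(1+o(1))\operatorname{len}_0\Gamma . \tag{14}
$$
Indeed, if $|\Gamma|\le1$ or $|\Gamma|\ge L^2$, then $|E|\le C|\Gamma|$ and the bound on $\max|g_i|$ suffices. Otherwise, inscribe a polygon $\gamma$ at $\lceil|\Gamma|\rceil$ equally spaced points and use $|E\triangle[\gamma]|\le C|\Gamma|$.

Finally, let $u$ be supported in $Q$ and regard it as a step function. Put $U=K_ru$ with $r=\log\log L$. Shifting the kernel by a bounded distance changes it by $O(1/r)$ in $L^1$. Hence
$$
\int\varphi(\operatorname{grad}U)\le(1+C/r)V_\varphi(u),\qquad\|U-u\|_1\le CrV_\varphi(u).
$$
By Sard's theorem and the coarea formula, we may integrate (14) over the level curves of $U$. Since $\varepsilon r\sqrt{\log L}\to0$, this gives $\varepsilon\Lambda(Q)\le1+o(1)$ with probability tending to one. By (4), also $\varepsilon\lambda(L)\le1+o(1)$. Let $\eta\to0$ and $s_*\to T$. $\square$

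Lemmas 3.2 and 3.4 prove Proposition 3.1, and $a>0$ follows from (5).

## 4 Necessary and sufficient sampling for uniqueness of the minimizer

### 4.1 Sampling levels for a general norm

The following theorem makes no assumption on the shape, position or contrast of the features of the image.

**Theorem 4.1.** *Fix a norm $\varphi$. Let $k\ge N$ and $n/k\to\infty$. Uniformly over nonconstant images $x$ with at most $k$ pixels of nonzero gradient, the sampling level for $R_\varphi$ is*
$$
\delta_\varphi(x)=\big(\sigma_\varphi(x)^2+o(k)\big)\left(\frac{a\log(n/k)}{2\,T(\varphi)}\right)^{3/2}.
$$

*Proof.* Write $\sigma=\sigma_\varphi(x)$, $\ell=\log(n/k)$ and $\lambda_*=(a\ell/(2T))^{3/4}$. Let $w$ be the maximum in (1). It is a 1-Lipschitz function of $g$, so its variance is at most 1. As $\sigma\le C\sqrt k$, it suffices to show that
$$
\mathbb Ew=(\sigma+o(\sqrt k))\lambda_* .
$$
Let $v$ attain the minimum in (2). Since $x$ is nonconstant, $\sigma>0$.

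*Lower bound.* Put $L=\lfloor\sqrt{n/k}/\ell\rfloor$, so that $\lambda(L)\sim\lambda_*$. Away from its boundary, $\Omega$ contains $\nu\ge ck\ell^2$ disjoint boxes of side $L$. Let $y$ be the average of the $\nu$ images that attain $\Lambda$ on these boxes. Their supports are disjoint, so
$$
R_\varphi(y)\le1,\qquad\|y\|_2\le C/\sqrt\nu,\qquad\mathbb E\langle g,y\rangle=\lambda(L).
$$
Since $\mathcal Dv$ is the subgradient of least norm, $R_\varphi'(x;-\mathcal Dv)=-\sigma^2$. Therefore $u=-\mathcal Dv/\sigma+\sigma y$ satisfies $R_\varphi'(x;u)\le0$ and $\|u\|_2\le1+C/\ell$. It follows that $\mathbb Ew\ge(1-o(1))\sigma\lambda_*$.

*Upper bound.* We separate the edges of the image from the noise by a logarithmic cutoff. Let $S$ consist of the pixels of $\Omega$ that have nonzero gradient or lie within distance 2 of its complement. Then $|S|\le Ck$. With $r=\sqrt\ell$, define
$$
\chi_i=\max_{j\in S}\Big(1-\frac{\log(1+|i-j|)}{\log r}\Big)_+ . \tag{15}
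$$
Then $0\le\chi\le1$ and $\chi=1$ on $S$. Summing the bounds for the individual $j\in S$ gives
$$
\|\chi\|_2^2\le C|S|r^2,\qquad\|\nabla\chi\|_2^2\le C|S|/\log r . \tag{16}
$$

Let $R_\varphi'(x;u)\le0$ and $\|u\|_2\le1$. Each $v_i$ is a subgradient of $\varphi$ at $(\mathcal D^Tx)_i$, and this gradient vanishes wherever $\chi_i<1$. Hence
$$
0\ge R_\varphi'(x;u)\ge\sum_i\chi_i\langle v_i,(\mathcal D^Tu)_i\rangle+\sum_i(1-\chi_i)\,\varphi\big((\mathcal D^Tu)_i\big).
$$
Moving $\chi$ inside the differences costs at most $C\|\nabla\chi\|_2\|u\|_2=o(\sqrt k)$. The image $y=(1-\chi)u$ vanishes near the boundary, and so
$$
V_\varphi(y)\le-\langle\mathcal Dv,\chi u\rangle+o(\sqrt k)\le\sigma+o(\sqrt k).
$$

Now put $L=\lceil\ell\sqrt{n/k}\rceil$, so that again $\lambda(L)\sim\lambda_*$. Average over the translates of the tiling by boxes of side $L$. A given gradient stencil is cut with probability at most $2/L$. Thus some tiling satisfies
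$$
\sum_QV_\varphi(y1_Q)\le V_\varphi(y)+C\|y\|_1/L\le\sigma+o(\sqrt k).
$$
Call a box *bad* if $\Lambda(Q)>\lambda(L)+\ell^{2/3}$. Let $E$ be the set of pixels of $\Omega$ that lie in a bad box of any of the tilings. By (4), each pixel belongs to $E$ with probability at most $2L^2e^{-c\ell^{4/3}}$. Since $n=ke^\ell$ and $L\le e^\ell$, Cauchy–Schwarz gives $\mathbb E\|g1_E\|_2^2=o(k)$.

Writing $u=\chi u+y$, we obtain
$$
w\le\|\chi g\|_2+\|g1_E\|_2+\big(\lambda(L)+\ell^{2/3}\big)\big(\sigma+o(\sqrt k)\big).
$$
By (16), $\mathbb E\|\chi g\|_2\le C\sqrt{k\ell}=o(\sqrt k\,\lambda_*)$. This proves the upper bound. $\square$

The transition window in Theorem 2.1 has width $O(\sqrt n)=O(k)$, so it is absorbed in the error term. The formula is the TV counterpart of the level $2k\log(n/k)$ for $\ell^1$-minimization, where the least subgradient has squared norm exactly $k$.

### 4.2 Sampling levels for ATV and ITV

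To compare the two methods, we need the extinction time of the square. The flow can be solved by separation of variables. Below, $B$ denotes the beta function.

**Theorem 4.2.** *The extinction time for ATV is*
$$
T_1=\frac{2^{2/3}B(\frac16,\frac13)}{B(\frac14,\frac14)^{4/3}}=0.9234\ldots
$$

*Proof.* Let $f''=\frac12\cosh f$ with $f(0)=f'(0)=0$. Then $f$ is even and strictly convex, and $f'^2=\sinh f$. It blows up at $\pm y_*$, where $y_*=\int_0^\infty(\sinh t)^{-1/2}dt$.

Put $G(y)=f(y_1)+f(y_2)$. The curvature of a level curve of $G$, multiplied by $|\operatorname{grad}G|^3$, equals
$$
f''(y_1)f'(y_2)^2+f''(y_2)f'(y_1)^2=\tfrac12\sinh G ,
$$
by the addition formula for $\sinh$. This is constant on each level curve. The curves $\{G=t(s)\}$ move inward with speed $-t'(s)/|\operatorname{grad}G|$. They therefore follow affine curve shortening when $t'=-(\frac12\sinh t)^{1/3}$.

So the body $\{G\le t_0\}$ has extinction time $\int_0^{t_0}(2/\sinh t)^{1/3}dt$. As $t_0\to\infty$, these bodies exhaust $(-y_*,y_*)^2$. Continuity and scaling give
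$$
T_1=y_*^{-4/3}\int_0^\infty(2/\sinh t)^{1/3}dt .
$$
Finally, substituting $\sinh^2t$ shows that $\int_0^\infty(\sinh t)^{-p}dt=\frac12B(\frac p2,\frac{1-p}2)$ for $0<p<1$. $\square$

**Corollary 4.3.** *In the setting of Theorem 4.1, suppose $\sigma_2(x)^2\ge ck$. Then*
$$
\frac{\delta_1(x)}{\delta_2(x)}=\frac1\Theta\,\frac{\sigma_1(x)^2}{\sigma_2(x)^2}+o(1),\qquad\Theta=\frac{16\,B(\frac16,\frac13)^{3/2}}{3\sqrt3\,B(\frac14,\frac14)^2}=1.3661\ldots
$$

*Proof.* Divide the two instances of Theorem 4.1. The constant $a$ cancels, and $\Theta=(T_1/T_2)^{3/2}$. $\square$

The comparison for a given image thus reduces to solving (2) twice, with no measurement matrix and no reconstruction.

## 5 Sampling levels for sparse test images

### 5.1 The truncated-uniform class

In this class [1], pixels independently take one of a fixed number $F\ge2$ of gray values. The top value has probability $1-p$, and we call all other pixels *dark*. The parameter $p$ is chosen so that the expected number of nonzero differences is $k$. For $k=o(n)$, the formula in [1, Lemma 5.1] gives $p\sim k/(4n)$.

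Besides ATV and ITV, we consider the hexagonal norm
$$
\varphi_H(y)=|y_1|+|y_2|+|y_1-y_2| .
$$
Let $1_0$ be the indicator of one pixel. Its variation is $V_\varphi(1_0)=\varphi(1,0)+\varphi(0,1)+\varphi(1,1)$. For the three norms this equals $4$, $2+\sqrt2$ and $6$, respectively.

**Lemma 5.1.** *Let $N\le k=o(n)$ and let $x$ be truncated-uniform. For every norm, with probability tending to one,*
$$
\sigma_\varphi(x)^2\ge\big(V_\varphi(1_0)^2-o(1)\big)\,k/4 .
$$
*For ATV, ITV and $\varphi_H$, the matching upper bound holds.*

*Proof.* With probability tending to one, there are $(1+o(1))k/4$ dark pixels. Call one *isolated* if its distance to the others and to the boundary exceeds $3r$. The expected number that are not isolated is at most $C(r^2p^2n+rpN)$. This is $o(k)$ if $r\to\infty$ slowly enough. At an isolated dark pixel $j$, every admissible field has $(\mathcal Dv)_j=-V_\varphi(1_0)$. This gives the lower bound.

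For each of the three norms, there is a field $v:\mathbb Z^2\to W$ with $\nabla^Tv=V_\varphi(1_0)1_0$:

- For ATV, send a unit flow to the origin along each of the four half-axes.
- For ITV, send flow $1$ along the two negative half-axes and $1/\sqrt2$ along the two positive ones. The first edges of the latter belong to the same group, and no other group contains two of the edges used.
- For $\varphi_H$, the variation is the sum of absolute differences over the edges of the triangular lattice. Send a unit flow along each of its six rays.

Since $\langle v,\nabla1_0\rangle=V_\varphi(1_0)$, this field is admissible for $1_0$. Multiply it by the cutoff (15) with $S=\operatorname{supp}\nabla1_0$. It remains admissible, and (16) gives $\|\nabla^T(\chi v)\|_2\le V_\varphi(1_0)+o(1)$.

Place a translate of $-\chi v$ at each isolated dark pixel. Choose any admissible values at the remaining $o(k)$ pixels with nonzero gradient, and zero elsewhere. This field gives the upper bound. $\square$

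**Theorem 5.2.** *Let $N\le k=o(n)$ and let $x$ be truncated-uniform. Then, in probability,*
$$
\frac{\delta_1(x)}{\delta_2(x)}\longrightarrow\frac{3\sqrt3\,B(\frac14,\frac14)^2}{(2+\sqrt2)^2\,B(\frac16,\frac13)^{3/2}}=1.0047\ldots
$$
*The hexagonal norm is optimal: for every fixed norm $\varphi$, we have $\delta_H(x)\le(1+o(1))\delta_\varphi(x)$ with probability tending to one. Moreover, $\delta_H(x)/\delta_2(x)$ converges in probability to a limit of at most $3\pi/(2+\sqrt2)^2<0.81$.*

*Proof.* Each dark pixel creates at most three nonzero gradients, so Theorem 4.1 applies with probability tending to one. Lemma 5.1 and Corollary 4.3 give the first limit, $16/((2+\sqrt2)^2\Theta)$.

For optimality, scale $\varphi$ so that $V_\varphi(1_0)=6$. By Lemma 5.1, it suffices to prove $T(\varphi)\le T(\varphi_H)$, and we may assume $\varphi$ smooth. Let $O$ be the linear map that cyclically permutes $(1,0)$, $(0,1)$ and $(-1,-1)$. It has determinant one, so each $\varphi_s\circ O^j$ solves (3). Let $\bar\varphi_s$ be the average of these three solutions. Convexity of $\rho\mapsto\rho^{-1/3}$ gives
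$$
\partial_s\bar\varphi_s\le-(\bar\varphi_s+\bar\varphi_s'')^{-1/3}.
$$
By comparison, the solution starting from $\bar\varphi_0$ stays above $\bar\varphi_s$. Hence $T(\bar\varphi_0)\ge T(\varphi)$.

Now $\bar\varphi_0=2$ at $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$. These are the vertices of the hexagon $\{\varphi_H\le2\}$. Thus $\bar\varphi_0\le\varphi_H$, and $T(\varphi)\le T(\varphi_H)$.

Finally, along the flow the area $A$ decreases at a rate equal to the affine perimeter. By the affine isoperimetric inequality, this rate is at most $(8\pi^2A)^{1/3}$; see [15]. Integrating gives $T\ge\frac34(|W|/\pi)^{2/3}$. The dual ball of $\varphi_H$ has area 12, so
$$
\lim\frac{\delta_H}{\delta_2}=\frac{36}{(2+\sqrt2)^2}\Big(\frac{T_2}{T(\varphi_H)}\Big)^{3/2}\le\frac{3\pi}{(2+\sqrt2)^2}.\qquad\square
$$

### 5.2 Other classes of the same sparsity

The near tie between ATV and ITV is specific to isolated pixels.

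**Corollary 5.3.** *Consider images with $k$ nonzero differences, where $N\le k=o(n)$. Every such image has $\sigma_1^2\le8k$.*

1. *For a square checkerboard patch on a constant background, $\sigma_1^2\sim8k$ and $\delta_1/\delta_2\to2/\Theta=1.46\ldots$*
2. *Fix $s\ge2$. For the indicator of a union of $s$-by-$s$ blocks whose distances from each other and from the boundary tend to infinity, $\sigma_1^2\sim4k/s$ and*
$$
\limsup\frac{\delta_1}{\delta_2}\le\frac{16s^2}{(4s-2+\sqrt2)^2\,\Theta}<0.86 .
$$

*Proof.* The first bound follows by taking $v=\operatorname{sign}(\mathcal D^Tx)$, since $\|\mathcal D\|^2\le8$.

The checkerboard has $(1+o(1))k/2$ pixels. In its interior the admissible field is forced, with $|\mathcal Dv|=4$ for ATV and $|\mathcal Dv|=2\sqrt2$ for ITV. Its boundary contributes $o(k)$. Hence $\sigma_1^2\sim8k$ and $\sigma_2^2\sim4k$.

In the second case there are $\nu=k/(4s)$ blocks. Every admissible field satisfies $\langle\mathcal Dv,x\rangle=R_\varphi(x)$, so $\sigma_\varphi\ge R_\varphi(x)/\|x\|_2$. This gives
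$$
\sigma_1^2\ge16\nu,\qquad\sigma_2^2\ge\nu(4s-2+\sqrt2)^2/s^2 .
$$
For the matching ATV bound, consider each row and column through a block. Let the field along it be $1$ up to the entering edge, $-1$ from the exiting edge onward, and linear in between. Then $\nabla^Tv$ equals $4/s$ on the block and zero elsewhere. Cutting off as in Lemma 5.1 gives $\sigma_1^2\sim16\nu$. Corollary 4.3 yields both ratios. $\square$

At equal sparsity, a checkerboard therefore needs twice as many ATV measurements as a truncated-uniform image, and asymptotically no image needs more. Isolated $s$-by-$s$ blocks need a fraction $1/s$ as many. This gives exact constants for the observation in [7] that sparsity alone does not determine the sampling level.

## 6 Conclusion

For Gaussian measurements and strong undersampling, the sampling level of TV minimization factors into two parts. One is the squared norm of the least subgradient at the image. The other depends only on the norm and the relative sparsity. This decides the cross-over between ATV and ITV through two convex programs and one explicit constant. On truncated-uniform images the two effects almost cancel, while adding one diagonal difference to ATV gives the best norm.

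The results have limits. They are proved for Gaussian matrices, and their relevance to CT rests on the experiments in [2]. They are asymptotic with slowly decaying error bounds, so they do not predict a half-percent difference on a 64-by-64 image. We have not evaluated $a$, which cancels from every comparison. Finally, when $\sigma_\varphi(x)^2=o(k)$, Theorem 4.1 shows that $o(k\log^{3/2}(n/k))$ measurements suffice but does not identify the leading term.
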